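# Rank-One Decomposition with Many Constraints and an Approximate S-Lemma of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Zhang described by a Linear Matrix Inequality (LMI) the cone of Hermitian forms that are nonnegative on a domain given by two Hermitian inequalities. We show that for any number of inequalities there is an approximate description whose size is polynomial at each fixed tolerance. Let $m\ge2$, let $A_1,\dots,A_m$ be $n\times n$ Hermitian matrices of spectral norm at most one, and let $0<\varepsilon\le1$. We construct a lifted LMI of size $m^{O(\varepsilon^{-3}\log(2/\varepsilon))}n^3$ that is satisfied by $zz^{\rm H}$ whenever all $z^{\rm H}A_iz\ge0$. Each of its solutions is exactly a sum of matrices $zz^{\rm H}$ with all $z^{\rm H}A_iz\ge-\varepsilon|z|^2$. The dual statement is an approximate $\mathcal S$-lemma in which the tested form is neither perturbed nor normalized. We also prove, without complexity assumptions, that for small fixed $\varepsilon$ and large $m$ any such LMI needs size $m^{\Omega(\varepsilon^{-2})}$ in the worst case. The construction covers nonhomogeneous real and complex constraints on a ball as well.

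**Keywords:** rank-one decomposition, co-positive cone, $\mathcal S$-procedure, semidefinite extended formulation.

**MSC subject classification:** 90C20, 90C22.

## 1 Introduction

Our purpose is to determine how large an LMI has to be in order to describe, within a fixed tolerance, the quadratic functions that are nonnegative on a domain defined by many quadratic inequalities. Sturm and Zhang [27] obtained an exact description for one real inequality from a matrix rank-one decomposition. Huang and Zhang [18] did the same for two Hermitian inequalities. Later exact results require additional structure; see [1, 2, 6, 17]. Some restriction is unavoidable, since in general these cones have no lifted LMI description of any size [25, 12].

We impose no structure, and allow instead each constraint to move by $\varepsilon$ times its norm. For Hermitian matrices with $\|A_i\|\le1$, put
$$\Omega_\varepsilon=\{z\in\mathbf C^n: z^{\rm H}A_iz\ge-\varepsilon|z|^2,\ i=1,\dots,m\}.\tag{1}$$
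For $m\ge2$ and $0<\varepsilon\le1$ we construct a cone $\mathcal K$, given by a lifted LMI of size $m^{O(\varepsilon^{-3}\log(2/\varepsilon))}n^3$, such that
$$\operatorname{cone}\{zz^{\rm H}:z\in\Omega_0\}\subseteq\mathcal K\subseteq\operatorname{cone}\{zz^{\rm H}:z\in\Omega_\varepsilon\}.\tag{2}$$
We also show that the exponent of $m$ must be at least of order $\varepsilon^{-2}$. Thus the right exponent grows polynomially in $1/\varepsilon$, although our two bounds do not meet. The constants in the construction are large, and we make no claim of practical efficiency.

The closest earlier results are of two kinds. The approximate $\mathcal S$-lemmas of Ben-Tal, Nemirovski and Roos [10] and of He, Luo, Nie and Zhang [16] keep the usual small LMI. They require all but one of the constraints to be convex, and they lose a logarithmic factor. The sum-of-squares hierarchy [21] can reach any accuracy. Barak, Kothari and Steurer [7] used it to approach rank-one matrices. Recently, dimension-free estimates for related relaxations on symmetric tensor powers were obtained by Jeronimo, Wu and Xu [19] and by Gay et al. [14]. In such hierarchies the exponent of $n$ grows with the level, and we show that in the worst case the sum-of-squares level must grow like $\log m$ even at a fixed tolerance. See also [11] for quasi-polynomial algorithms under an $\ell_1$ normalization. We know of no earlier LMI of polynomial size that satisfies (2).

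Several ingredients come from elsewhere. The construction is a lift-and-project procedure in the sense of [23]. It branches on short random sketches [5], rounded to a grid as in [4]. Hashing was used to shrink extended formulations in [20]. Reducing covariance by conditioning is the idea behind [8, 13]. That small spectral norms make a quadratic system solvable is the theme of [9]. The lower bound is a reduction to the theorem of Lee, Raghavendra and Steurer [22].

Section 2 gives the construction and proves the decomposition theorem. Section 3 derives the description of the cones, the $\mathcal S$-lemma and the lower bound. Section 4 treats quadratic programming and makes the comparison with sums of squares. Section 5 applies the result to low rank solutions of complex SDP.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\bullet$ for the trace inner product, and $\mathbf B$ for the closed unit ball. A *lifted LMI* describes a set as a linear image of the solution set of a system of LMIs and linear equations. Its *size* is the sum of the orders of these LMIs. Constants in $O(\cdot)$ are absolute, and $\psi(\varepsilon)=\varepsilon^{-3}\log(2/\varepsilon)$.

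For $x\in\mathbf R^d$ let $\hat x=(1,x^{\rm T})^{\rm T}$. For $q(x)=x^{\rm T}Ax+2b^{\rm T}x+c$ and a symmetric matrix $X$ of order $d+1$, write
$$M(q)=\begin{bmatrix}c&b^{\rm T}\\ b&A\end{bmatrix},\qquad X=\begin{bmatrix}p(X)&a^{\rm T}\\ a&W(X)\end{bmatrix},\qquad q[X]=M(q)\bullet X.$$
We call $X$ a *moment matrix* if $X\succeq0$ and $p(X)=1$. It is then determined by its mean $a$ and its covariance $C=W(X)-aa^{\rm T}\succeq0$, and we write $X=X(a,C)$. Note that $q[X(a,C)]=q(a)+A\bullet C$.

## 2 A rank-one decomposition under many constraints

By [18], a Hermitian matrix $Z\succeq0$ with $A_1\bullet Z\ge0$ and $A_2\bullet Z\ge0$ is a sum of rank-one matrices that satisfy the same two inequalities. With three inequalities this fails even approximately. For the three Pauli matrices, the identity satisfies $A_i\bullet I=0$, while $z^{\rm H}(A_1+A_2+A_3)z>0$ on $\Omega_{1/4}\setminus\{0\}$. We shall therefore add further linear matrix inequalities.

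We work in $\mathbf R^d$, which includes $\mathbf C^n=\mathbf R^{2n}$. A system $q_i(x)=x^{\rm T}A_ix+2b_i^{\rm T}x+c_i$, $i=1,\dots,m$, is called *normalized* if
$$m\ge2,\qquad q_1(x)=1-|x|^2,\qquad \|A_i\|\le1,\quad |b_i|\le1\ \text{ for all } i.$$
Put $D_\varepsilon=\{x:q_i(x)\ge-\varepsilon,\ i=1,\dots,m\}$. This set is compact.

Let $\mathcal F(k,d)$ be a list of $k\times d$ matrices with entries $\pm k^{-1/2}$ such that the entries of a uniformly chosen member are unbiased and 4-wise independent. There is an explicit such list with at most $4k^2d^2$ members [3]. Expanding the square shows that a uniform $G\in\mathcal F(k,d)$ satisfies
$$\mathbb E\,G^{\rm T}G=I,\qquad \mathbb E\big(u^{\rm T}(G^{\rm T}G-I)w\big)^2\le\frac2k|u|^2|w|^2\quad\text{for all }u,w.\tag{3}$$

Fix $0<\varepsilon\le1$. With the absolute constant $c_0\le1$ of Lemma 2.3 below, set
$$\eta=\frac\varepsilon6,\qquad \beta=\Big(\frac{\varepsilon}{31}\Big)^2,\qquad \gamma=\frac{c_0\eta^2}{2\log m},\qquad \delta=\frac\gamma{16},\qquad v=12^{8/\gamma},$$
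$$k=\lceil14/\delta\rceil,\qquad N=\lceil48v^2/(\beta\delta)\rceil,\qquad T=1+\lceil2/\eta\rceil\,\lceil\log_2(12/\beta)\rceil .$$
Let $\mathcal F=\mathcal F(N,d)$ and
$$Y=\{G^{\rm T}c:\ G\in\mathcal F(k,N),\ c\in k^{-1/2}\mathbf Z^k,\ |c|\le4\}\subset\mathbf R^N.$$

A *node* of level $j$, where $0\le j\le T$, is a sequence $\nu=(S,y_1,\dots,y_j)$ with $S\in\mathcal F$ and $y_l\in Y$. Nodes of level $T$ are *leaves*, and the others are *inner* nodes. We write $\nu y$ for $\nu$ followed by $y$.

Let $\mathcal R$ be the cone of all $X$ for which there are symmetric matrices $X_\nu$ of order $d+1$ such that
$$X=\sum_{S\in\mathcal F}X_S,\qquad X_\nu=\sum_{y\in Y}X_{\nu y}\quad\text{for inner }\nu,\tag{4}$$
$$X_\nu\succeq0,\qquad q_i[X_\nu]\ge0\quad\text{for all leaves }\nu\text{ and all }i,\tag{5}$$
$$|\mathcal F|\,X_S\preceq2X\quad\text{for }S\in\mathcal F,\tag{6}$$
$$\sum_{y\in Y}[-y,\ S]\,X_{\nu y}\,[-y,\ S]^{\rm T}\preceq\delta\,p(X_\nu)I_N\quad\text{for inner }\nu=(S,\dots).\tag{7}$$
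The data $q_i$ occur only in (5), which is the usual SDP relaxation.

**Theorem 2.1** *For every normalized system and every $0<\varepsilon\le1$, the lifted LMI (4)–(7) has size $m^{O(\psi(\varepsilon))}d^3$, and*
$$\operatorname{cone}\{\hat x\hat x^{\rm T}:x\in D_0\}\subseteq\mathcal R\subseteq\operatorname{cone}\{\hat x\hat x^{\rm T}:x\in D_\varepsilon\}.$$

The proof uses four lemmas. The first explains why (7) can be satisfied.

**Lemma 2.2** *For every $w\in\mathbf R^N$ with $|w|\le2$ there is a probability distribution $\pi_w$ on $Y$ such that $\sum_y\pi_w(y)(w-y)(w-y)^{\rm T}\preceq\delta I$.*

**Proof.** Draw $G\in\mathcal F(k,N)$ uniformly. If $|Gw|>3$, put $y=0$. By (3) and Chebyshev's inequality this happens with probability at most $32/(25k)$. Otherwise round the coordinates of $Gw$, independently and without bias, to adjacent multiples of $k^{-1/2}$. The result $c$ has $|c|\le4$, and we put $y=G^{\rm T}c$. For a unit vector $u$,
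$$\mathbb E\big(u^{\rm T}(w-y)\big)^2\le\frac{128}{25k}+\mathbb E\big(u^{\rm T}(G^{\rm T}G-I)w\big)^2+\frac{\mathbb E|Gu|^2}{4k}\le\frac{14}k\le\delta.\qquad\square$$

The next lemma rounds a moment matrix whose covariance has small spectral norm. Its fourth moment argument follows [16].

**Lemma 2.3** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let the system be normalized, let $0<\eta\le1$, and let $X=X(a,C)$ satisfy $|a|^2+\operatorname{tr}C\le2$ and $\|C\|\le c_0\eta^2/\log m$. Then for every quadratic function $f$ there is a point $x$ with $f(x)\le f[X]$ and $|q_i(x)-q_i[X]|\le\eta$ for all $i$.*

**Proof.** Let $\sigma=c_0\eta^2/\log m$ and $x=a+C^{1/2}g$, where $g$ is standard Gaussian. With $B_i=C^{1/2}A_iC^{1/2}$,
$$q_i(x)-q_i[X]=2(A_ia+b_i)^{\rm T}C^{1/2}g+(g^{\rm T}B_ig-\operatorname{tr}B_i).$$
The first term has variance at most $24\sigma$. Also $\|B_i\|\le\sigma$ and $\|B_i\|_F^2\le\|C\|\operatorname{tr}C\le2\sigma$. The Gaussian tail bound and Bernstein's inequality give
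$$\Pr\{|q_i(x)-q_i[X]|>\eta\}\le4e^{-c\eta^2/\sigma}=4m^{-c/c_0}$$
for an absolute $c>0$. For small $c_0$ these $m$ probabilities sum to less than $1/324$.

The variable $F=f(x)-f[X]$ has mean zero and degree at most two in $g$. Gaussian hypercontractivity gives $\mathbb EF^4\le81(\mathbb EF^2)^2$. By the Hölder and Cauchy–Schwarz inequalities,
$$\tfrac1{81}\mathbb EF^2\le(\mathbb E|F|)^2=4\big(\mathbb E\max\{-F,0\}\big)^2\le4\,\mathbb EF^2\cdot\Pr\{F\le0\}.$$
Hence $\Pr\{F\le0\}\ge1/324$, which also holds if $F\equiv0$. So some $x$ has all the required properties. $\square$

The third lemma will let us discard an event of small probability, however large the coefficients of the tested function are.

**Lemma 2.4** *Let $f$ be a quadratic function with $f\ge0$ on $D_\varepsilon$ and $\min_{\mathbf B}f=-\mu<0$. Then $f\ge\beta\mu$ on $D_{\varepsilon/2}$.*

**Proof.** Take $x\in D_{\varepsilon/2}$ and $w\in\mathbf B$ with $f(w)=-\mu$. Then $|x|\le5/4$ and $|w-x|\le9/4$. Each $q_i$ is 6-Lipschitz on $2\mathbf B$, so $x+s(w-x)\in D_\varepsilon$ for $|s|\le\varepsilon/30$.

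The polynomial $\varphi(s)=f(x+s(w-x))$ has degree at most two, is nonnegative on this interval, and has $\varphi(1)<0$. Its zeros $s_j$ are therefore real and simple, and they satisfy $|s_j|\ge\varepsilon/30$. Consequently
$$\mu=\varphi(0)\prod_j|1-1/s_j|\le f(x)(31/\varepsilon)^2.\qquad\square$$

The last lemma says that if every member of a convex set has a large covariance, then one subspace, of dimension independent of $d$, detects this for all members. It is the reason why the exponent of $d$ does not depend on $\varepsilon$.

**Lemma 2.5** *Let $0<\gamma\le1$. Let $\mathcal M$ be a compact convex set of moment matrices $X(a,C)$, each with $|a|^2+\operatorname{tr}C\le2$ and $\|C\|>2\gamma$. Then there is an orthogonal projector $\Pi$ of rank at most $12^{8/\gamma}$ such that $\|\Pi C\Pi\|>\gamma$ for every $X(a,C)\in\mathcal M$.*

**Proof.** We may assume that $\mathcal M\neq\emptyset$. For $u\in\mathbf R^d$ the matrix
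$$R_u(X)=[-u,\ I]X[-u,\ I]^{\rm T}=C+(a-u)(a-u)^{\rm T}$$
is linear in $X$, and its largest eigenvalue exceeds $2\gamma$ on $\mathcal M$. By the minimax theorem there is $P_u\succeq0$ of trace one with $P_u\bullet R_u(X)>2\gamma$ for all $X\in\mathcal M$.

Fix an eigenbasis of $P_u$, ordered by decreasing eigenvalue, and let $\Pi_{u,r}$ project onto the span of its first $r$ vectors. Then $P_u$ is a convex combination of the matrices $\Pi_{u,r}/r$. So for each $X\in\mathcal M$ there is an $r\ge1$ with
$$\Pi_{u,r}\bullet R_u(X)>2\gamma r.\tag{8}$$
Choose a 1-net $\mathcal N_{u,r}$, with at most $3^r$ points, of the unit sphere in the range of $\Pi_{u,r}$. For every $h$ in that range, some $w\in\mathcal N_{u,r}$ has $w^{\rm T}h\ge|h|/2$.

Let $\rho=\lfloor8/\gamma\rfloor$. Build a tree of pairs $(u,s)$ with root $(0,0)$. The children of $(u,s)$ are
$$\big(u+\tfrac12\sqrt{\gamma r}\,w,\ s+r\big),\qquad 1\le r\le\min\{d,\rho-s\},\quad w\in\mathcal N_{u,r}.$$
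At most $2^{s-1}3^s$ vertices have second entry $s\ge1$, so there are at most $6^\rho$ vertices. Let $\Pi$ project onto the sum, over all vertices, of the ranges of $\Pi_{u,\min\{\rho,d\}}$. Its rank is at most $\rho6^\rho\le12^\rho$.

Suppose that $X(a,C)\in\mathcal M$ has $\|\Pi C\Pi\|\le\gamma$. The root satisfies
$$|a-u|^2\le2-\gamma s/4.\tag{9}$$
Take a vertex satisfying (9) with $s$ as large as possible, and take $r$ as in (8). Since $\operatorname{tr}R_u(X)\le4$, we have $r<2/\gamma\le\rho$. Thus $\Pi_{u,r}\preceq\Pi$ and $\Pi_{u,r}\bullet C\le\gamma r$, and (8) gives $|\Pi_{u,r}(a-u)|^2>\gamma r$.

Pick $w\in\mathcal N_{u,r}$ with $w^{\rm T}(a-u)\ge\frac12\sqrt{\gamma r}$, and let $u'=u+\frac12\sqrt{\gamma r}\,w$. Then
$$0\le|a-u'|^2\le|a-u|^2-\gamma r/4\le2-\gamma(s+r)/4.$$
Hence $s+r\le\rho$, and $(u',s+r)$ is a vertex satisfying (9). This contradicts the choice of $s$. $\square$

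**Proof of Theorem 2.1.** *Size.* We have $k=O(\varepsilon^{-2}\log m)$. A ball of radius $4\sqrt k$ in $\mathbf R^k$ contains $2^{O(k)}$ integer points. Hence $N$ and $|Y|$ are $m^{O(\varepsilon^{-2})}$. Since $T=O(\varepsilon^{-1}\log(2/\varepsilon))$ and $|\mathcal F|\le4N^2d^2$, there are $m^{O(\psi(\varepsilon))}d^2$ nodes. Each contributes at most $d+1+m+N$ to the size.

*The first inclusion.* Let $x\in D_0$ and $\mathcal F_x=\{S\in\mathcal F:|Sx|\le2\}$. Markov's inequality gives $|\mathcal F_x|\ge\frac34|\mathcal F|$. For $\nu=(S,y_1,\dots,y_j)$ put
$$X_\nu=|\mathcal F_x|^{-1}\,\pi_{Sx}(y_1)\cdots\pi_{Sx}(y_j)\,\hat x\hat x^{\rm T}\quad\text{if }S\in\mathcal F_x,$$
and $X_\nu=0$ otherwise. Then (4)–(6) hold with $X=\hat x\hat x^{\rm T}$. Since $[-y,\ S]\hat x=Sx-y$, Lemma 2.2 gives (7).

*The second inclusion.* By (4), the matrix $X$ and all the $X_\nu$ satisfy the inequalities in (5). Because of $q_1$, such a matrix is zero if its corner entry $p$ is zero. So let $X\in\mathcal R$ with $p(X)=1$. The cone on the right is closed, since $D_\varepsilon$ is compact. It therefore suffices to show $f[X]\ge0$ for every quadratic $f$ that is nonnegative on $D_\varepsilon$.

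Put $\mu=-\min_{\mathbf B}f$. By the decomposition of Sturm and Zhang [27], a moment matrix $X'$ with $q_1[X']\ge0$ is a convex combination of matrices $\hat x\hat x^{\rm T}$ with $x\in\mathbf B$. Hence
$$f[X']\ge-\mu\quad\text{for every moment matrix }X'\text{ with }q_1[X']\ge0.\tag{10}$$
We may thus assume that $\mu>0$.

*Step 1: choice of a subspace.* Let $\mathcal M$ be the compact convex set of moment matrices $X'$ with
$$f[X']\le\beta\mu/2,\qquad q_i[X']\ge-2\eta\ \text{ for all }i.$$
The constraint $i=1$ gives $|a|^2+\operatorname{tr}C\le2$ on $\mathcal M$. If a member had $\|C\|\le2\gamma$, Lemma 2.3 would give a point of $D_{3\eta}=D_{\varepsilon/2}$ with $f\le\beta\mu/2$. Lemma 2.4 excludes this. So Lemma 2.5 gives a projector $\Pi$ of rank at most $v$ such that, for every moment matrix $X'=X(a,C)$,
$$q_i[X']\ge-2\eta\text{ for all }i\ \text{ and }\ \|\Pi C\Pi\|\le\gamma\quad\Longrightarrow\quad f[X']>\beta\mu/2.\tag{11}$$

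*Step 2: a random path.* Choose $S$ with probability $p(X_S)$. Then move from each inner node $\nu$ to $\nu y$ with probability $p(X_{\nu y})/p(X_\nu)$. Let $X^{(j)}=X(a_j,C_j)$ be the matrix $X_\nu/p(X_\nu)$ at level $j$. By (4) these matrices form a martingale with mean $X$.

Write $\mathbb E_j$ for expectation given the node of level $j$. For $j<T$ we have $C_j=C_j'+C_j''$, where
$$C_j'=\mathbb E_jC_{j+1}\succeq0,\qquad C_j''=\mathbb E_j(a_{j+1}-a_j)(a_{j+1}-a_j)^{\rm T}\succeq0.$$
Since $[-y,\ S]X^{(j+1)}[-y,\ S]^{\rm T}\succeq SC_{j+1}S^{\rm T}$, constraint (7) yields
$$SC_j'S^{\rm T}\preceq\delta I.\tag{12}$$

Let $\tau$ be the first $j\in\{1,\dots,T-1\}$ with $\operatorname{tr}C''_j\le\eta$, and let $\tau=T$ if there is none. This is a stopping time, so $\mathbb EX^{(\tau)}=X$. Telescoping gives
$$\mathbb E_j\sum_{l=j}^{T-1}\operatorname{tr}C_l''\le\operatorname{tr}C_j\le1.$$
Thus, given the node of level $j$, the probability that the $\lceil2/\eta\rceil$ traces starting at level $j$ all exceed $\eta$ is at most $1/2$. The choice of $T$ gives $\Pr\{\tau=T\}\le\beta/12$.

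*Step 3: the sketch is accurate on the subspace.* Write $\Pi=F_S+\Delta_S$, where $F_S=\Pi S^{\rm T}S$ and $\Delta_S=\Pi(I-S^{\rm T}S)$. Let $\mathcal G$ be the event
$$\tau<T,\qquad\|S\Pi\|^2\le2,\qquad\operatorname{tr}(\Delta_SC_\tau\Delta_S^{\rm T})\le\delta.$$
By (6), each $S$ has probability at most $2/|\mathcal F|$. So (3) gives $\mathbb E\|\Pi(S^{\rm T}S-I)\Pi\|_F^2\le4v^2/N$, and the second condition fails with probability at most $4v^2/N\le\beta/12$.

Next, $C_\tau\preceq W(X^{(\tau)})$ and $\operatorname{tr}W(X)\le1$. Using (6) and (3) again,
$$\mathbb E\operatorname{tr}(\Delta_SC_\tau\Delta_S^{\rm T})\le\sum_S\operatorname{tr}(\Delta_SW(X_S)\Delta_S^{\rm T})\le\frac2{|\mathcal F|}\sum_S\operatorname{tr}(\Delta_SW(X)\Delta_S^{\rm T})\le\frac{4v}N.$$
The third condition therefore fails with probability at most $4v/(N\delta)\le\beta/12$. Altogether, $\Pr\mathcal G\ge1-\beta/4\ge1/2$.

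On $\mathcal G$, every $H$ with $0\preceq H\preceq C_\tau$ satisfies
$$\Pi H\Pi\preceq2F_SHF_S^{\rm T}+2\Delta_SH\Delta_S^{\rm T}\preceq2F_SHF_S^{\rm T}+2\delta I.\tag{13}$$
Moreover, (12) gives $F_SC_j'F_S^{\rm T}\preceq2\delta I$ whenever $\|S\Pi\|^2\le2$. Hence $\Pi C_\tau'\Pi\preceq6\delta I$ on $\mathcal G$.

*Step 4: redistribution of the remaining covariance.* The matrix $C''_\tau$ has small trace on $\mathcal G$, but its spectral norm may be too large for (11). We replace it by its average $\bar C=\mathbb E[C''_\tau\mid\mathcal G]$.

The sequence $C_j$ is a supermartingale in the semidefinite order, and $\tau\ge1$. So $\mathbb E_0C_\tau\preceq\mathbb E_0C_1=C_0'$. It follows that
$$\mathbb E[F_SC_\tau F_S^{\rm T}\mid\mathcal G]\preceq2\,\mathbb E\big[\mathbf 1_{\{\|S\Pi\|^2\le2\}}F_SC_0'F_S^{\rm T}\big]\preceq4\delta I.$$
By (13) and $C''_\tau\preceq C_\tau$, we get $\Pi\bar C\Pi\preceq10\delta I$.

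On $\mathcal G$ define $\tilde X=X(a_\tau,\,C'_\tau+\bar C)$. Its covariance, compressed by $\Pi$, has norm at most $16\delta=\gamma$. Both $\bar C$ and $C_\tau''$ have trace at most $\eta$, so
$$q_i[\tilde X]=q_i[X^{(\tau)}]+A_i\bullet(\bar C-C''_\tau)\ge-2\eta.$$
Thus $f[\tilde X]>\beta\mu/2$ by (11). The replacement does not change the mean: $\mathbb E[\tilde X\mid\mathcal G]=\mathbb E[X^{(\tau)}\mid\mathcal G]$. Using (10) outside $\mathcal G$, we conclude that
$$f[X]=\mathbb Ef[X^{(\tau)}]\ge\frac12\cdot\frac{\beta\mu}2-\frac\beta4\,\mu=0.\qquad\square$$

## 3 Cones of nonnegative quadratic functions

As in [18], let $\mathcal C_+(\Omega)$ be the cone of Hermitian matrices $Q$ with $z^{\rm H}Qz\ge0$ for all $z\in\Omega$.

We use a standard consequence of conic duality [15]. A feasible lifted LMI becomes strictly feasible when it is restricted to its minimal face. After this restriction, every linear function that is nonnegative on the solution set is a nonnegative constant plus the inner product of the LMI with a positive semidefinite matrix. In particular, if a cone has a lifted LMI of size $s$, then its dual has one of size at most $s+1$.

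**Theorem 3.1** *Let $m\ge2$ and $0<\varepsilon\le1$. Let $A_1,\dots,A_m$ be $n\times n$ Hermitian matrices with $\|A_i\|\le1$, and define $\Omega_\varepsilon$ by (1). Then there is a cone $\mathcal K$ satisfying (2), and hence*
$$\mathcal C_+(\Omega_\varepsilon)\subseteq\mathcal K^*\subseteq\mathcal C_+(\Omega_0),$$
*such that $\mathcal K$ and $\mathcal K^*$ have lifted LMIs of size $m^{O(\psi(\varepsilon))}n^3$.*

**Proof.** Identify $z$ with $x\in\mathbf R^{2n}$. Apply Theorem 2.1, with tolerance $\varepsilon/4$, to the normalized system
$$1-|z|^2,\qquad|z|^2-\tfrac12,\qquad z^{\rm H}A_1z,\ \dots,\ z^{\rm H}A_mz.\tag{14}$$
Every unit vector of $\Omega_0$ lies in $D_0$. A point of $D_{\varepsilon/4}$ has $|z|^2\ge1/4$, so it lies in $\Omega_\varepsilon$. Take for $\mathcal K$ the image of $\mathcal R$ under the linear map that sends $\hat x\hat x^{\rm T}$ to $zz^{\rm H}$. $\square$

The dual description can be written as a family of ordinary $\mathcal S$-procedures, one for each leaf. Attach a matrix $P_\nu$ of order $N$ to each inner node, and a matrix $\Lambda_S$ of order $d+1$ to each $S\in\mathcal F$. For a leaf $\omega=(S,y_1,\dots,y_T)$, let $\omega_j$ be its initial segment of level $j$, and put
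$$g_\omega(x)=\sum_{j=0}^{T-1}\Big(\delta\operatorname{tr}P_{\omega_j}-(Sx-y_{j+1})^{\rm T}P_{\omega_j}(Sx-y_{j+1})\Big)+\hat x^{\rm T}\Big(2\sum_{S'\in\mathcal F}\Lambda_{S'}-|\mathcal F|\Lambda_S\Big)\hat x.$$

**Theorem 3.2** *Let the system $q_1,\dots,q_m$ be normalized, let $0<\varepsilon\le1$, and let $f$ be any quadratic function. Then (i) implies (ii), and (ii) implies (iii).*

*(i) $f>0$ on $D_\varepsilon$.*

*(ii) There are $P_\nu\succeq0$, $\Lambda_S\succeq0$ and $\lambda_{\omega i}\ge0$ such that*
$$M(f)-\sum_{i=1}^m\lambda_{\omega i}M(q_i)-M(g_\omega)\succeq0\quad\text{for every leaf }\omega.$$

*(iii) $f\ge0$ on $D_0$.*

**Proof.** Use (4) to express everything in terms of the leaf matrices. Then (5)–(7) define a closed cone $\mathcal T=\{\mathbf X:\mathcal B\mathbf X\succeq0\}$, where $\mathcal B$ is linear and block diagonal. The sum $\sum_\omega g_\omega[X_\omega]$ is the inner product of the multipliers $\Lambda_S,P_\nu$ with the slacks in (6) and (7). So (ii) says exactly that the functional $\mathbf X\mapsto\sum_\omega f[X_\omega]$ belongs to the convex cone $\mathcal U=\{\mathcal B^*Z:Z\succeq0\}$. The closure of $\mathcal U$ is $\mathcal T^*$.

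Under (i), Theorem 2.1 shows that this functional is positive on $\mathcal T\setminus\{0\}$. It is then interior to $\mathcal T^*$, and so belongs to $\mathcal U$. Under (ii), we have $f[X]\ge0$ on $\mathcal R$, and Theorem 2.1 gives (iii). $\square$

Applied to (14), this is an $\mathcal S$-lemma for $m$ Hermitian forms. For a convex domain, the tolerance can be expressed as a dilation.

**Corollary 3.3** *Let $D=\{x\in\mathbf R^d:g_i(x)\ge0,\ i=1,\dots,m\}$, where $m\ge2$ and the $g_i$ are concave quadratic functions. Suppose that $r\mathbf B\subseteq D\subseteq\mathbf B$ with $r>0$. For $0<\varepsilon\le1$ there is a lifted LMI of size $m^{O(\psi(\varepsilon r^2))}d^3$ that accepts every quadratic function nonnegative on $(1+\varepsilon)D$, and accepts only functions nonnegative on $D$.*

**Proof.** Discard any $g_i$ that vanishes identically. The others have $g_i(0)>0$, and we scale them so that $g_i(0)=r^2$. Concavity and the inequalities $g_i(\pm ru)\ge0$ for unit vectors $u$ give $\|A_i\|\le1$ and $|b_i|\le r/2$. Adjoining $1-|x|^2$ gives a normalized system with $D_0=D$. If $g_i(x)\ge-\varepsilon r^2$, then $g_i(x/(1+\varepsilon))\ge0$ by concavity. Hence $D_{\varepsilon r^2}\subseteq(1+\varepsilon)D$, and the cone $\mathcal R^*$ for tolerance $\varepsilon r^2$ has the required property. $\square$

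We now turn to the lower bound, for which we quote two results.

**(A)** (Schoenebeck [26], after Grigoriev.) There is $\alpha>0$ such that, for all large $L$, some 3-CNF formula with $L$ clauses has the following two properties. Here $\chi_l$ is the function on $\{\pm1\}^K$ indicating that clause $l$ is violated.

- Every assignment violates at least $L/10$ clauses.
- There is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $\alpha L$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}g^2\ge0$ for $\deg g\le\alpha L/2$, and $\tilde{\mathbb E}(\chi_lg)=0$ for $\deg g\le\alpha L-3$.

We may assume that each variable $j$ occurs $o_j\ge1$ times, so that $K\le3L$.

**(B)** (Lee, Raghavendra and Steurer [22, Theorem 1.8].) Let $h\ge0$ be a function on $\{\pm1\}^K$ that is not a sum of squares of functions of degree at most $e$. For $R\ge2K$, consider the matrix with entries $h(\xi_{s_1},\dots,\xi_{s_K})$, indexed by $1\le s_1<\dots<s_K\le R$ and $\xi\in\{\pm1\}^R$. If its entries can be written as $U_s\bullet V_\xi$ with positive semidefinite $U_s,V_\xi$, then these matrices have order at least $c_h(R/\log R)^{e/2}$. The constant $c_h>0$ depends only on $h$.

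We use (B) with the tuples $s$ as points and the strings $\xi$ as quadratic forms.

**Theorem 3.4** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For each $0<\varepsilon\le\varepsilon_0$ and all sufficiently large $m$, there are Hermitian matrices $A_1,\dots,A_m$ of order $n\le m$, with $\|A_i\|\le1$, such that every lifted LMI for a cone satisfying (2) has size at least $m^{c/\varepsilon^2}$. The same holds for every cone between $\mathcal C_+(\Omega_\varepsilon)$ and $\mathcal C_+(\Omega_0)$.*

**Proof.** Let $\theta=10^{-5}$ and $L=\lfloor c_1\varepsilon^{-2}\rfloor$, where $c_1$ is a small absolute constant. Take the formula in (A). Let $j(l,1),j(l,2),j(l,3)$ be the variables of clause $l$, and regard $\chi_l$ also as a function of these three. Write $\langle a,b\rangle=\operatorname{Re}a^{\rm H}b$ and $[R]=\{1,\dots,R\}$.

For large $R$, choose unit vectors $e_1,\dots,e_R\in\mathbf C^g$ with $g=O(\log R)$ and $\langle e_a,e_b\rangle\le1/2$ for $a\ne b$. Random unit vectors will do. Let $\mathcal N$ be a $\theta$-net of the unit sphere of $\mathbf C^g$ with $R^{O(1)}$ points.

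The variables are $z=(t,w,u)$, where $t\in\mathbf C$, $w_j\in\mathbf C^g$ for $j\le K$, and $u_{l,a}\in\mathbf C$ for $l\le L$ and $a\in[R]^3$. We use the Euclidean norm given by
$$|z|^2=|t|^2+\|w\|^2+\|u\|^2,\qquad\|w\|^2=\frac1{3L}\sum_jo_j|w_j|^2,\qquad\|u\|^2=\frac1L\sum_{l,a}|u_{l,a}|^2.$$
The constraints are the Hermitian homogenizations of the following conditions at $t=1$:
$$\|w\|^2=1,\qquad\|u\|^2=1,\tag{15}$$
$$\langle b,w_j\rangle\le\max_{a\in[R]}\langle b,e_a\rangle\qquad(b\in\mathcal N,\ j\le K),\tag{16}$$
$$\operatorname{Re}u_{l,a}\ge2\sum_{i=1}^3\langle e_{a_i},w_{j(l,i)}\rangle-5\qquad(l\le L,\ a\in[R]^3).\tag{17}$$
Each equation in (15) counts as two inequalities of norm one. In orthonormal coordinates the other forms have norm $O(\sqrt L)$, and we divide them by such a bound. For large $R$, the dimension and the number of constraints are at most $R^{c_2}$, with $c_2$ absolute. Take $R=\lfloor m^{1/c_2}\rfloor$, and pad the system with zero matrices.

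For $s\in[R]^K$ let $s(l)=(s_{j(l,1)},s_{j(l,2)},s_{j(l,3)})$. Define $z^s=(1,w^s,u^s)$ by $w^s_j=e_{s_j}$, $u^s_{l,s(l)}=1$, and $u^s_{l,a}=0$ otherwise. Then $z^s\in\Omega_0$. For $\xi\in\{\pm1\}^R$ define the Hermitian form
$$Q_\xi(z)=\frac1L\sum_{l,a}\chi_l(\xi_{a_1},\xi_{a_2},\xi_{a_3})|u_{l,a}|^2-\frac{|t|^2}{20}.$$
With $h=\frac1L\sum_l\chi_l-\frac1{20}\ge0$, we have $Q_\xi(z^s)=h(\xi_{s_1},\dots,\xi_{s_K})$.

We claim that $Q_\xi\ge0$ on $\Omega_\varepsilon$. Let $0\ne z\in\Omega_\varepsilon$. By (15), $|z|^2\le3|t|^2+2\varepsilon|z|^2$. So we can scale $z$ to have $t=1$ and $|z|^2\le4$. If $c_1$ and $\varepsilon_0$ are small, then (15)–(17) all hold with error at most $\theta$.

For $w_j\ne0$, apply (16) with $b$ within $\theta$ of $w_j/|w_j|$. This gives
$$(1-\theta)|w_j|\le\max_a\langle w_j/|w_j|,e_a\rangle+2\theta.$$
Hence $|w_j|\le2$, and some $s_j\in[R]$ satisfies $\langle e_{s_j},w_j\rangle\ge|w_j|^2-8\theta$. The latter is trivial when $w_j=0$. Averaging (17) over $l$, with $a=s(l)$, we find
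$$\frac1L\sum_l\operatorname{Re}u_{l,s(l)}\ge6(1-9\theta)-5-\theta=1-55\theta.$$
Therefore $\|u-u^s\|^2\le111\theta$.

The first term of $Q_\xi$ is the square of a seminorm dominated by $\|u\|$. At $u^s$ this seminorm is at least $\sqrt{1/10}$, by (A). At $u$ it is thus at least $\sqrt{1/10}-\sqrt{111\theta}>\sqrt{1/20}$. This proves the claim.

Suppose now that a cone satisfying (2) has a lifted LMI of size $\sigma$. It contains every $z^s(z^s)^{\rm H}$, and every $Q_\xi$ is nonnegative on it. The duality fact recalled at the start of this section gives $Q_\xi(z^s)=U_s\bullet V_\xi$ with positive semidefinite factors of order at most $\sigma+1$. For a cone between $\mathcal C_+(\Omega_\varepsilon)$ and $\mathcal C_+(\Omega_0)$, the same follows by exchanging the roles of points and forms.

Since $\tilde{\mathbb E}h=-1/20$, statement (B) applies with $e=\lfloor\alpha L/2\rfloor$. It gives $\sigma+1\ge c_h(R/\log R)^{e/2}$, and so $\sigma\ge m^{c/\varepsilon^2}$ for large $m$. $\square$

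## 4 Quadratic programming and SDP relaxation

For a normalized system and an arbitrary quadratic function $f$, consider
$$\text{(QCQP}_\varepsilon)\qquad v_\varepsilon=\min\{f(x):x\in D_\varepsilon\}$$
and the semidefinite program
$$\text{(R)}\qquad v_{\rm R}=\min\{f[X]:X\in\mathcal R,\ p(X)=1\}.$$
The minimum over an empty set is $+\infty$. The feasible set of (R) is compact, because $0\preceq X_\nu\preceq X$ and $\operatorname{tr}X\le2$.

**Theorem 4.1** *For a normalized system and $0<\varepsilon\le1$, the program (R) has size $m^{O(\psi(\varepsilon))}d^3$, and $v_\varepsilon\le v_{\rm R}\le v_0$ for every quadratic objective $f$.*

**Proof.** By Theorem 2.1, each $x\in D_0$ gives a feasible matrix $\hat x\hat x^{\rm T}$. Each feasible matrix is a convex combination of matrices $\hat x\hat x^{\rm T}$ with $x\in D_\varepsilon$. $\square$

The tolerance is measured against the spectral norms and the radius of the ball. A problem such as MAX-CUT, whose usual constraints must be met within $O(1/d)$ on this scale, is therefore not made easy.

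It is natural to ask whether a sharper degree bound for the sum-of-squares hierarchy could give polynomial size as well. It could not.

**Proposition 4.2** *There is $c>0$ such that the following holds for all large $m$ and all $d\ge\log m$. There are a normalized system in $\mathbf R^d$ and a quadratic function $f>0$ on $D_{1/100}$ that has no representation $f=\sigma_0+\sum_i\sigma_iq_i$ with sums of squares $\sigma_i$ of degree at most $c\log m$.*

**Proof.** Take the formula in (A) with $L=\lfloor(\log m)/20\rfloor$. Give $\mathbf R^K$ the Euclidean structure $|\xi|^2=\frac1{3L}\sum_jo_j\xi_j^2$. Let $P$ be the polytope of all $\xi\in[-1,1]^K$ for which the three literals of each clause sum to at least $-1$.

If the sign vector of $\xi\in P$ violates a clause, then the three coordinates of that clause have absolute values, and hence squares, summing to at most 1. This happens for at least $L/10$ clauses. So $|\xi|^2\le14/15$ on $P$.

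Besides $q_1$, take the constraints $\sqrt{14/15}-\langle b,\xi\rangle\ge0$, where $b$ runs over a $\frac1{100}$-net of the unit sphere. There are at most $201^K<m$ of them, and we repeat some if necessary. On $D_{1/100}$ we have $0.99|\xi|\le\sqrt{14/15}+0.01$, so $f=0.99-|\xi|^2$ is positive there.

Each net constraint is valid on $P$. By Farkas' lemma it is a nonnegative combination of 1 and the inequalities defining $P$. On the cube, each of the latter is the square of a function of degree at most three, plus possibly a multiple of some $\chi_l$. Also $q_1=0$ on the cube.

Set the remaining $d-K$ coordinates to zero, and apply $\tilde{\mathbb E}$ to a representation in which all $\deg\sigma_i\le\alpha L-6$. This gives $\tilde{\mathbb E}f\ge0$, whereas $\tilde{\mathbb E}f=-0.01$. $\square$

For $d=m$, a level of the hierarchy that works for all systems thus has matrices of order $m^{\Omega(\log m)}$. The certificate of Theorem 3.2 has size $m^{O(1)}$ at the same tolerance.

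## 5 Low rank solutions of complex SDP

Let $m\ge2$, and let $A_j$ be $n\times n$ Hermitian matrices and $b_j$ real numbers with $\|A_j\|\le1$ and $|b_j|\le1$. Define
$$\mathcal Z_r(\varepsilon)=\{Z\succeq0:\ \operatorname{tr}Z=1,\ \operatorname{rank}Z\le r,\ |A_j\bullet Z-b_j|\le\varepsilon,\ j=1,\dots,m\}.$$
Rank bounds such as those of [24, 18] guarantee a solution when $r$ is of order $\sqrt m$. The following statement applies to every $r$.

**Theorem 5.1** *Under these assumptions, for $1\le r\le n$ and $0<\varepsilon\le1$ there is a set $\mathcal P_r$ with a lifted LMI of size $m^{O(\psi(\varepsilon))}(nr)^3$ such that*
$$\operatorname{conv}\mathcal Z_r(0)\subseteq\mathcal P_r\subseteq\operatorname{conv}\mathcal Z_r(\varepsilon).$$

**Proof.** Apply Theorem 3.1 in $\mathbf C^{nr}$, with tolerance $\varepsilon/2$, to the $2m$ matrices $\pm\frac12I_r\otimes(A_j-b_jI)$. For $z=(z_1,\dots,z_r)$, summing the diagonal blocks of $zz^{\rm H}$ gives $\sum_lz_lz_l^{\rm H}$. This linear map takes the rank-one matrices of unit vectors in $\Omega_0$ onto $\mathcal Z_r(0)$, and those of unit vectors in $\Omega_{\varepsilon/2}$ onto $\mathcal Z_r(\varepsilon)$. Let $\mathcal P_r$ be the image of the trace-one section of $\mathcal K$. $\square$

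Suppose that one of the equations fixes the objective of a trace-normalized SDP at its optimal value. Then the least $r$ with $\mathcal P_r\ne\emptyset$ is at most the minimum optimal rank $r_P$ of [18], and a solution of rank at most $r$ exists within tolerance $\varepsilon$.

Theorems 3.1 and 3.4 place the best exponent of $m$ between the orders $\varepsilon^{-2}$ and $\varepsilon^{-3}\log(2/\varepsilon)$. Its exact order remains open.
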